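# Dual Objectives of Anticonvex Programs Need Not Be D.C.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duals attached by Thach and Penot to convex maximization problems and to reverse convex programs have the same objective, the quasi-conjugate $f^\wedge$ of the primal objective $f$. For each $n\ge2$ we construct a convex $C^1$ function on $\mathbb R^n$ for which no strictly increasing transform of $f^\wedge$ is a difference of convex functions (d.c.) near any point. We also measure the loss for more regular data. Consider the convex functions lying between $|x|^2/4$ and $|x|^2$ such that $f$ or its Fenchel conjugate has a $\kappa$-Lipschitz gradient, where $\kappa\ge1$. On a fixed ball away from the origin, the best d.c. decomposition of $f^\wedge$ has worst-case oscillation $\min(\kappa,\sqrt{n\kappa})$, up to absolute constants.

**Key words:** Conjugacy, D.c. function, Laminate, Monotone operator, Nonconvex duality, Reverse convex program

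## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function which is smallest at $0$, and let $F$ and $C$ be nonempty convex sets. Following Penot [10], the programs
$$(\mathcal M)\quad\text{maximize } f(x):\ x\in F,\qquad\qquad(\mathcal R)\quad\text{minimize } f(x):\ x\notin C$$
are called anticonvex. Their duals are
$$(\mathcal M^\wedge)\quad\text{minimize } f^\wedge(y):\ y\notin F^\wedge,\qquad\qquad(\mathcal R^\wedge)\quad\text{maximize } f^\wedge(y):\ y\in C^\wedge,$$
where $D^\wedge:=\{y:\langle x,y\rangle<1\ \ \forall x\in D\}$ and
$$f^\wedge(y):=-\inf\{f(x):\langle x,y\rangle\ge1\}.$$
There is no duality gap if $F\ne\{0\}$ and if $C$ is evenly convex and contains $0$ ([10], Propositions 3.1 and 4.1). The scheme originates in [1, 14, 15]. It exchanges the two kinds of constraint, but the dual objective is only quasiconvex. We ask how much of the convexity of $f$ survives.

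The natural hope is that $f^\wedge$ is locally d.c. away from $0$, since much of global optimization rests on d.c. decompositions [16]. The Toland–Singer duality stays in that class by construction (see [17] for a recent study). The hope is fulfilled when $f$ is a norm or a positive definite quadratic form. Moreover, denoting the Fenchel conjugate by $f^*$, one has [10, 15]
$$f^\wedge(y)=\inf_{r\ge0}\,(f^*(ry)-r).\tag{1.1}$$
When $f^*$ is finite, the function minimized here is locally d.c. in $(y,r)$, because compositions of locally d.c. maps are locally d.c. (Hartman's theorem [6]). One attraction of the scheme, stressed in [10], is that the duals involve no additional variable such as $r$. We show that this economy has a price.

For a real function $g$ on an open ball $W$, put
$$\operatorname{dc}(g;W):=\inf\{\operatorname{osc}_Wg_1+\operatorname{osc}_Wg_2:\ g=g_1-g_2,\ \ g_1,g_2\text{ convex on }W\},$$
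where $\operatorname{osc}=\sup-\inf$ and $\inf\emptyset=+\infty$. Let $\mathcal N$ be the class of convex functions satisfying $|x|^2/4\le f(x)\le|x|^2$, and let $U:=\{y:|y-e_n|<1/2\}$. Call a function *$\kappa$-smooth* if its gradient is $\kappa$-Lipschitz.

For $n\ge2$ and $\kappa\ge1$, consider those $f\in\mathcal N$ for which $f$ or $f^*$ is $\kappa$-smooth. We prove that the supremum of $\operatorname{dc}(f^\wedge;U)$ over this class has order
$$\min(\kappa,\sqrt{n\kappa}),$$
with absolute constants. Requiring both $f$ and $f^*$ to be $\kappa$-smooth does not lower this order (Theorem 5.2). If Lipschitz continuity of the two gradients is relaxed to any modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, then $f^\wedge$ may be nowhere d.c. (Theorem 5.3). No strictly increasing rescaling repairs this (Corollary 6.1).

Differentiability of conjugates of this kind was studied by Crouzeix [3] for indirect utility functions. The upper bound of order $\kappa$ reflects the familiar semiconvexity of envelopes of uniformly smooth functions [11]. To our knowledge, the bound $\sqrt{n\kappa}$, the matching lower bound and the nowhere d.c. example are new.

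Several ideas are borrowed. It is classical that pure second derivatives do not control mixed ones [9], and laminates were used to exhibit this in [2]. Monotone maps of unbounded variation on a line appear in [8]. Martingales serve as a test of the d.c. property in [7]. We also use a compensated compactness argument [13], Perron's method and the idea behind Aleksandrov's maximum principle [5].

Section 2 attaches a monotone map to the conjugate. Section 3 shows that a bounded $C^1$ monotone map is dominated by a convex function of controlled size, which gives the upper bound. Section 4 proves the lower bound for a model with constant coefficients. The main theorems are assembled in Section 5, and Section 6 draws some consequences.

## 2. Conjugacy for smooth convex functions

Throughout, $n\ge2$, and "smooth" without a constant means $C^\infty$. Inequalities between symmetric matrices refer to the semidefinite order, and $B:\Phi:=\operatorname{tr}(B\Phi)$. The letters $c$ and $K$ denote positive constants which may change from line to line. They are absolute unless stated otherwise.

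Let $g$ be smooth on an open subset of $\mathbb R^n\setminus\{0\}$, and suppose that $r(y):=\langle\nabla g(y),y\rangle>0$. Set
$$x(y):=\frac{\nabla g(y)}{r(y)},\qquad z(y):=r(y)\,y,\qquad T(y):=\frac{x(y)}{r(y)}.$$
A dot denotes the derivative at $y$ in a direction $v$. We introduce the quadratic form $E(v):=\langle\dot x,\dot z\rangle$.

**LEMMA 2.1.** *One has*
$$E(v)=r^2\langle\dot T,v\rangle=D^2g\big(v,\ v-2\langle x,v\rangle y\big)-2r\langle x,v\rangle^2,\tag{2.1}$$
$$D^2g(v,v)=E(v)+2\langle x,v\rangle\big(\langle x,\dot z\rangle-r\langle x,v\rangle\big)=-E(v)+2r\langle\dot x,v\rangle.\tag{2.2}$$

*Proof.* Since $\langle x,y\rangle=1$, we have $\langle\dot x,y\rangle=-\langle x,v\rangle$. Hence
$$E(v)=r\langle\dot x,v\rangle-\dot r\langle x,v\rangle,\qquad D^2g(v,v)=r\langle\dot x,v\rangle+\dot r\langle x,v\rangle.$$
It remains to use $\dot r=D^2g(v,y)+r\langle x,v\rangle=\langle x,\dot z\rangle-r\langle x,v\rangle$. □

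**PROPOSITION 2.2.** *Let $f$ be smooth and strongly convex, not necessarily smallest at $0$. Near any $y\ne0$ with $f^\wedge(y)<-f(0)$, the function $g:=f^\wedge$ is smooth, $r>0$, $f(x)=-g$ and $\nabla f(x)=z$. With $H:=D^2f(x)$ one has*
$$E(v)=\langle H\dot x,\dot x\rangle=\langle H^{-1}\dot z,\dot z\rangle>0\qquad(v\neq0).\tag{2.3}$$

*Proof.* The minimizer $x$ of $f$ on the half-space is unique, and it is not the global minimizer. So $\langle x,y\rangle=1$ and $\nabla f(x)=ry$ for some $r>0$. By the implicit function theorem, $x$ and $r$ depend smoothly on $y$.

Differentiating $g=-f(x)$ gives $\nabla g=rx$, so the notation agrees with the one above. The equalities in (2.3) follow from $\dot z=H\dot x$. If $\dot x=0$, then $\langle x,v\rangle=0$ and $\dot ry+rv=0$. Pairing the last relation with $x$ gives $\dot r=0$, hence $v=0$. □

Thus convexity of $f$ makes $T$ monotone. For a converse, let $\mathcal S$ be the class of smooth functions on $\mathbb R^n$ which have positive definite Hessian and equal $|x|^2/2$ outside a compact subset of $\mathbb R^n\setminus\{0\}$. This class is stable under Fenchel conjugacy. For $f\in\mathcal S$ one has $f^\wedge(y)=-1/(2|y|^2)$ outside a compact subset of $\mathbb R^n\setminus\{0\}$.

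**PROPOSITION 2.3.** *Let $g$ be smooth on $\mathbb R^n\setminus\{0\}$ and equal to $-1/(2|y|^2)$ outside a compact subset of that set. If $r>0$ and $E$ is positive definite everywhere, then $g=f^\wedge$ for some $f\in\mathcal S$.*

*Proof.* For a unit vector $e$, the function $t\mapsto\langle T(te),e\rangle=1/|z(te)|$ has positive derivative on $(0,\infty)$, by (2.1). It equals $t$ for small and for large $t$. So $z$ maps each open ray bijectively onto itself. As $E$ is definite, $Dz$ is invertible, and $z$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$.

Define $\psi(z(y)):=g(y)+r(y)$ and $\psi(0):=0$. Since $\dot g+\dot r=\langle x,\dot z\rangle$, we get $\nabla\psi(z)=x$ and $D^2\psi(\dot z,\dot z)=E(v)$. Thus $\psi\in\mathcal S$. The function $f:=\psi^*$ satisfies $\nabla f(x)=ry$ and $f(x)=\langle x,z\rangle-\psi(z)=-g(y)$. Hence $x(y)$ minimizes $f$ on the half-space, and $f^\wedge=g$. □

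**LEMMA 2.4.** *If $g_k\to g$ pointwise on $W$, then $\operatorname{dc}(g;W)\le\liminf_k\operatorname{dc}(g_k;W)$.*

*Proof.* We may assume that the right side is finite and is a limit. Take nearly optimal decompositions whose second components vanish at the center of $W$. These components are convex and uniformly bounded, so a subsequence converges pointwise. The first components then converge too. Finally, oscillation is lower semicontinuous under pointwise convergence. □

## 3. Domination of monotone maps and the upper estimate

Say that a function $h$ *dominates* a continuous map $T$ if, along each segment $a+tv$ of its domain,
$$t\mapsto h(a+tv)-\int_0^t\langle T(a+sv),v\rangle\,ds$$
is convex. This property is local, and it is preserved by suprema of families which are bounded above. If $T$ is monotone, it implies that $h$ is convex. For $h$ of class $C^2$ and $T$ of class $C^1$, it means that $D^2h\ge S:=\frac12(DT+DT^\top)$.

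The point of the next result is that no derivative of $T$ enters the bound.

**PROPOSITION 3.1.** *Let $W$ be an open ball of radius $\rho$. Let $T$ be of class $C^1$ near $\overline W$, with $S\ge0$ and $|T|\le L$ on $\overline W$. Then $T$ is dominated on $W$ by a convex function of oscillation at most $2n\rho L$.*

*Proof.* Center $W$ at $0$. For large $\Lambda$, the function $\Lambda(|y|^2-\rho^2)$ dominates $T$. So there is a greatest nonpositive function $h$ dominating $T$, and it extends continuously by $0$ to $\partial W$. Suppose that $m:=-\min h>0$, and put
$$u(p):=\max_{y\in\overline W}\,(\langle p,y\rangle-h(y)),\qquad R:=m/(2\rho).$$
If $|p|<R$, each maximizer $y$ satisfies $-h(y)\ge m-2\rho|p|>0$, so it lies in $W$.

By Aleksandrov's theorem [4], $u$ has a second order Taylor expansion at almost every $p$. Take such a $p$ with $|p|<R$, and set $y:=\nabla u(p)$ and $Q:=D^2u(p)$. We claim that
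$$S(y):Q\ge1.\tag{3.1}$$
If not, $Q_\varepsilon:=Q+\varepsilon I$ satisfies $S(y):Q_\varepsilon<1$ for some $\varepsilon>0$. Then $Q_\varepsilon^{-1}-S(y)$ is positive definite. Let
$$\pi(y+v):=h(y)+\langle p,v\rangle+\tfrac12\langle Q_\varepsilon^{-1}v,v\rangle.$$
With $q:=Q_\varepsilon^{-1}v$, we have
$$h(y+v)\ge\langle p+q,y+v\rangle-u(p+q)=\pi(y+v)+\tfrac\varepsilon2|q|^2+o(|v|^2).$$
So, on a small closed ball around $y$, the function $\pi$ is negative, dominates $T$, and is less than $h$ except at $y$. For small $\eta>0$, replace $h$ by $\max(h,\pi+\eta)$ on this ball. The resulting function is nonpositive, dominates $T$ and exceeds $h$ at $y$. This contradiction proves (3.1).

Let $u_\delta$ be standard mollifications of $u$. They are convex, and their gradients lie in $\overline W$. Their first two derivatives converge to those of $u$ wherever $u$ has a second order expansion. Also
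$$\operatorname{div}(T\circ\nabla u_\delta)=S(\nabla u_\delta):D^2u_\delta\ge0.$$
By (3.1), Fatou's lemma and the divergence theorem, the volume of the ball of radius $R$ is at most $L$ times the area of its boundary. Hence $R\le nL$. □

**PROPOSITION 3.2.** *Let $f\in\mathcal N$ and $\kappa\ge1$. If $f$ (resp. $f^*$) is $\kappa$-smooth, then $f^\wedge+K\kappa|\cdot|^2$ (resp. $-f^\wedge+K\kappa|\cdot|^2$) is convex on $U$. In both cases*
$$\operatorname{dc}(f^\wedge;U)\le K\min(\kappa,\sqrt{n\kappa}).$$

*Proof.* Mollify $f$ with an even kernel of radius $\varepsilon$ and add $\varepsilon|x|^2$. The resulting functions $f_\varepsilon\ge f$ are smooth and strongly convex, and they converge to $f$ locally uniformly. Hence $f_\varepsilon^\wedge\to f^\wedge$ pointwise on $U$. For small $\varepsilon$ we have $D^2f_\varepsilon\le2\kappa I$ in the first case and $D^2f_\varepsilon\ge I/\kappa$ in the second. By Lemma 2.4 it suffices to treat $g:=f_\varepsilon^\wedge$.

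On $\overline U$ we have $1/9\le-g\le4+o(1)$. So, for small $\varepsilon$, Proposition 2.2 applies and $|x|\le5$. Convexity gives
$$f_\varepsilon(x)-f_\varepsilon(0)\le r=\langle\nabla f_\varepsilon(x),x\rangle\le f_\varepsilon(2x).$$
Therefore $1/10\le r\le101$ and $|T|\le50$.

By (2.3), $|\dot z|^2\le2\kappa E(v)$ in the first case and $|\dot x|^2\le\kappa E(v)$ in the second. With the corresponding sign, (2.2) gives
$$\pm D^2g(v,v)\ge E(v)-K\sqrt{\kappa E(v)}\,|v|-K|v|^2.$$
The right side is at least $-K\kappa|v|^2$. This proves the first assertion and the bound $K\kappa$.

By (2.1), the right side is also at least
$$-K\big(\sqrt{\kappa/n}\,\langle\dot T,v\rangle+\sqrt{n\kappa}\,|v|^2\big).$$
Proposition 3.1 provides a convex $h$ dominating $T$ on $U$, with oscillation at most $50n$. Put $k:=K(\sqrt{\kappa/n}\,h+\sqrt{n\kappa}\,|\cdot|^2)$. Then $k$ and $k\pm g$ (with the same sign as above) are convex along each segment. Their oscillations are $O(\sqrt{n\kappa})$. □

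## 4. The lower estimate for a model problem

In (2.1), the map $v\mapsto v-2\langle x,v\rangle y$ fixes the hyperplane $x^\perp$ and reverses $y$. Thus $E$ does not involve the mixed derivatives $D^2g(v,y)$ with $v\perp x$. We exploit this freedom with the fixed reflection $J:=\operatorname{diag}(1,\dots,1,-1)$.

Let $\mathcal O_\kappa$ be the set of symmetric matrices $\Phi$ such that
$$|\Phi\zeta|^2<\kappa\big(\langle\Phi\zeta,J\zeta\rangle+2|\zeta|^2\big)\qquad\forall\zeta\ne0.\tag{4.1}$$
It is a bounded, open, convex neighborhood of $0$. Let $\Omega$ be the open unit ball of $\mathbb R^n$. Hessians of convex functions are understood as measures.

For $\Phi\in\mathcal O_\kappa$ and a matrix $B\ge0$, let $\beta(\Phi,B)$ be the supremum of the numbers $G\ge0$ with the following property. For each open $W\subset\Omega$, each nonnegative $\chi\in C_c^\infty(W)$ and each $\eta>0$, there are $\phi\in C_c^\infty(W)$ and a smooth matrix field $P\ge0$, compactly supported in $W$, such that:

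(i) $\|\phi\|_{C^1}\le\eta$, and $\Phi+D^2\phi\in\mathcal O_\kappa$ everywhere;

(ii) $\int P:D^2h\le\int\chi B:D^2h+\eta$ for every convex $h:\Omega\to[0,1]$;

(iii) $\int|P:(\Phi+D^2\phi)|\ge G\int\chi-\eta$.

The choice $\phi=0$, $P=\chi B$ gives $\beta(\Phi,B)\ge|B:\Phi|$. The choice $h=|\cdot|^2$ shows that $\beta$ is finite. Clearly $\beta$ is positively homogeneous in $B$.

**LEMMA 4.1.** *Let $\Phi_1,\Phi_2\in\mathcal O_\kappa$ and $B_1,B_2\ge0$. Suppose that $\Phi_1-\Phi_2=\theta\xi\xi^\top$ and $\xi^\top B_1\xi=\xi^\top B_2\xi$ for some $\theta\in\mathbb R$ and $\xi\neq0$. If $(\Phi,B)=t(\Phi_1,B_1)+(1-t)(\Phi_2,B_2)$ with $0<t<1$, then*
$$\beta(\Phi,B)\ge t\,\beta(\Phi_1,B_1)+(1-t)\,\beta(\Phi_2,B_2).$$

*Proof.* Let $G_i$ have the above property for $(\Phi_i,B_i)$. Fix $W,\chi,\eta$ and a small $\delta>0$.

Choose smooth $1$-periodic functions $\tau,\sigma_1,\sigma_2$ with values in $[0,1]$ and with means $t$, $t-\delta$ and $1-t-\delta$. We require that $\tau=1$ on an open set $I_1\supset\operatorname{supp}\sigma_1$ and $\tau=0$ on an open set $I_2\supset\operatorname{supp}\sigma_2$. Let $\psi$ be periodic with $\psi''=\tau-t$. Let $\vartheta\in C_c^\infty(W)$ take values in $[0,1]$ and equal $1$ on an open set $W'\supset\operatorname{supp}\chi$.

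Write $s:=\lambda\langle\xi,w\rangle$ for $w\in\Omega$, and put $\phi_0(w):=\theta\lambda^{-2}\vartheta(w)\psi(s)$. As $\lambda\to\infty$, we have $\phi_0\to0$ in $C^1$ and
$$\Phi+D^2\phi_0=\Phi+\vartheta\,(\tau(s)-t)(\Phi_1-\Phi_2)+O(1/\lambda).$$
This matrix is close to the segment $[\Phi_1,\Phi_2]$, so it belongs to $\mathcal O_\kappa$ for large $\lambda$. It equals $\Phi_i$ on $W_i:=\{w\in W':s\in I_i\}$, and $W_1$, $W_2$ are disjoint open sets.

The functions $\chi_i:=\chi\,\sigma_i(s)$ belong to $C_c^\infty(W_i)$. Their integrals tend to $(t-\delta)\int\chi$ and $(1-t-\delta)\int\chi$. Moreover
$$\chi_1B_1+\chi_2B_2\le\chi B+\chi\,(\tau(s)-t)(B_1-B_2).\tag{4.2}$$

We show that the integral of the last term against $D^2h$ tends to $0$, uniformly over convex $h:\Omega\to[0,1]$. Use orthonormal coordinates with first axis along $\xi$. The $(1,1)$ entry of $B_1-B_2$ vanishes, so this integral is a fixed linear combination of the terms
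$$\int\chi\,(\tau(s)-t)\,\partial_i\partial_jh=-\int(\tau(s)-t)\,\partial_i\chi\,\partial_jh,\qquad i\ne1.$$
Any sequence of such functions $h$ has a subsequence whose gradients converge boundedly and almost everywhere on $\operatorname{supp}\chi$. So the functions $\partial_i\chi\,\partial_jh$ form a relatively compact subset of $L^1$. The bounded functions $\tau(s)-t$ tend weakly* to $0$, hence uniformly on that subset.

Now fix a large $\lambda$. Apply the definition to $(\Phi_i,B_i)$, $W_i$, $\chi_i$ and $\eta/4$, obtaining $\phi_i$ and $P_i$. Set $\phi:=\phi_0+\phi_1+\phi_2$ and $P:=P_1+P_2$. Then (i) holds, and (ii) follows from (4.2) because $D^2h\ge0$. If $\delta$ was chosen small enough, (iii) holds with $G=tG_1+(1-t)G_2$. □

**LEMMA 4.2.** *Let $\nu\le n-1$ and $M$ be positive integers, and let $\kappa\ge9\nu M^2$. There is a nonzero $B\ge0$ with $\operatorname{tr}B\le6$ and $\beta(0,B)\ge\nu M/4$.*

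*Proof.* We apply Lemma 4.1 in three stages, and check afterwards that all the matrices used lie in $\mathcal O_\kappa$. Put $d:=e_\nu+e_n$ and $d':=e_\nu-e_n$.

(a) For $1\le k<\nu$ let $\xi_k:=e_k+\sqrt{k/\nu}\,e_n$. For $0\le k<\nu$ set
$$\Phi_k:=-\sum_{i=1}^k\xi_i\xi_i^\top,\qquad B_k:=dd^\top+\frac4\nu\sum_{k<i<\nu}e_ie_i^\top.$$
For $k\ge1$, let $\Phi_k':=\Phi_{k-1}+\frac k4\xi_k\xi_k^\top$ and $t:=k/(k+4)$. Then
$$(\Phi_{k-1},B_{k-1})=t\Big(\Phi_k,\ \frac1tB_k\Big)+(1-t)\Big(\Phi_k',\ \frac{k}{t\nu}e_ke_k^\top\Big).$$
As quadratic forms, both second components take the value $k/(t\nu)$ at $\xi_k$. Hence $\beta(\Phi_{k-1},B_{k-1})\ge\beta(\Phi_k,B_k)$. With $B:=B_0$ we obtain $\operatorname{tr}B\le6$ and
$$\beta(0,B)\ge\beta(\Phi_{\nu-1},dd^\top).$$

(b) Write $\beta(\Phi)$ for $\beta(\Phi,dd^\top)$. Suppose that $\Phi$ lies strictly inside a segment of $\mathcal O_\kappa$ with direction $d'd'^\top$ and endpoint $\Phi'$. Since $d\perp d'$, Lemma 4.1 applies with second components $dd^\top/t$ and $0$. It gives
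$$\beta(\Phi)\ge\beta(\Phi').\tag{4.3}$$
In particular $\beta(\Phi_{\nu-1})\ge\beta(\Psi)$ for $\Psi:=\Phi_{\nu-1}+\frac\nu4d'd'^\top$, the other endpoint being $\Phi_{\nu-1}-d'd'^\top$.

(c) For integers $i,j$ with $|i|,|j|\le M$ and $|i-j|\le2$, let
$$\Psi_{i,j}:=\Psi+\frac\nu{16}\big(i\,dd^\top-j\,d'd'^\top\big).$$
Let $|j|<M$. Lemma 4.1, with $\xi=d$ and equal second components, gives
$$2\beta(\Psi_{j,j})\ge\beta(\Psi_{j+1,j})+\beta(\Psi_{j-1,j}).$$
For $i=j\pm1$, the matrix $\Psi_{i,j}$ is the midpoint of $\Psi_{i,j-1}$ and $\Psi_{i,j+1}$. So (4.3) gives $\beta(\Psi_{i,j})\ge\beta(\Psi_{i,i})$. Thus the sequence $j\mapsto\beta(\Psi_{j,j})$ is concave. Since $dd^\top:\Psi_{j,j}=dd^\top:\Psi+\nu j/4$, we conclude that
$$\beta(\Psi)\ge\tfrac12\big(|dd^\top:\Psi_{M,M}|+|dd^\top:\Psi_{-M,-M}|\big)\ge\nu M/4.$$

It remains to verify (4.1). Each matrix used has the form
$$\Phi=\begin{pmatrix}\operatorname{diag}(a_1,\dots,a_{n-1})&b\\ b^\top&-a_n\end{pmatrix},\qquad-1\le a_i\le\nu\quad(1\le i\le n).$$
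Apart from at most one entry $b_l$, the entries of $b$ have squares summing to at most $\nu/2$. The exceptional entries are as follows.

| Matrix | $l$ | $a_l$ | $a_n$ | $b_l^2$ |
|---|---|---|---|---|
| $\Phi_k'$ | $k$ | $k/4$ | $k(k-2)/(4\nu)$ | $k^3/(16\nu)$ |
| $\Phi_{\nu-1}-d'd'^\top$ | $\nu$ | $-1$ | $(\nu+1)/2$ | $1$ |
| $\Psi_{i,j}$ | $\nu$ | $\ge\nu/8$ | $\ge\nu/8-1/2$ | $\le\nu^2M^2/4$ |

In each case $b_l^2\le2\nu M^2\min(a_l+2,\,a_n+2)$. Therefore
$$|b|^2\le3\nu M^2(a_n+2),\qquad\sum_{i<n}\frac{b_i^2}{a_i+2}\le3\nu M^2.$$
Put $q:=\langle\Phi\zeta,J\zeta\rangle+2|\zeta|^2=\sum_{i\le n}(a_i+2)\zeta_i^2$. Using $a_i^2\le\nu(a_i+2)$ and the Cauchy–Schwarz inequality, we get for $\zeta\neq0$
$$|\Phi\zeta|^2\le2\sum_{i\le n}a_i^2\zeta_i^2+2|b|^2\zeta_n^2+2\Big(\sum_{i<n}b_i\zeta_i\Big)^2\le(2\nu+6\nu M^2)\,q<\kappa q.\qquad\square$$

**PROPOSITION 4.3.** *For $\kappa\ge9$ there are functions $\phi\in C_c^\infty(\Omega)$, of arbitrarily small $C^1$ norm, such that $D^2\phi\in\mathcal O_\kappa$ everywhere and*
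$$\operatorname{dc}(\phi;\Omega)\ge c\min(\kappa,\sqrt{n\kappa}).$$

*Proof.* Take $\nu:=\min(n-1,\lfloor\kappa/9\rfloor)$ and $M:=\lfloor\sqrt{\kappa/(9\nu)}\rfloor$, so that $\nu M\ge c\min(\kappa,\sqrt{n\kappa})$. Let $B$ be given by Lemma 4.2.

Consider Brownian motion with covariance matrix $B$, started at $0$ and stopped on the sphere of radius $1/2$. Let $\mu$ be its expected occupation measure. By Itô's formula, $\mu$ has mass $1/(4\operatorname{tr}B)$, and $\int B:D^2h\,d\mu\le2$ for each $h$ which is smooth near the closed ball and has values in $[0,1]$. Normalize $\mu$ and mollify it at scale $1/4$. This gives a probability density $\chi\in C_c^\infty(\Omega)$ such that
$$\int\chi B:D^2h\le8\operatorname{tr}B\le48\qquad\text{for every convex }h:\Omega\to[0,1].$$

Take $\phi$ and $P$ satisfying (i)–(iii) for $\Phi=0$, $W=\Omega$, this $\chi$ and $G=\nu M/5$. Suppose that $\phi=\phi_1-\phi_2$, where $\phi_1,\phi_2$ are convex with oscillations summing to $\Sigma$. Then $|P:D^2\phi|\le P:D^2(\phi_1+\phi_2)$ as measures. So (ii) and (iii) give $G-\eta\le(48+\eta)\Sigma$. For all small $\eta$ it follows that $\Sigma\ge\nu M/250$. □

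## 5. Combination of the two estimates

We now insert the functions of the model into a conjugate.

**PROPOSITION 5.1.** *Let $f_0\in\mathcal S$, and let $W$ be an open ball whose closure does not contain $0$. There are constants $c,K$, depending on $f_0$ and $W$, such that for each $\kappa\ge9$ there is a sequence of functions $f\in\mathcal S$ with the following properties:*

*(a) $f$ and $f^*$ are $K\kappa$-smooth;*

*(b) $\nabla f-\nabla f_0$ and $\nabla f^*-\nabla f_0^*$ vanish on a fixed neighborhood of $0$ and tend uniformly to $0$ along the sequence;*

*(c) $\operatorname{dc}(f^\wedge;W)\ge c\min(\kappa,\sqrt{n\kappa})-K$.*

*For $f_0=|x|^2/2$ and $W=U$ the constants are absolute.*

*Proof.* Let $g_0:=f_0^\wedge$, and mark the objects of Section 2 attached to $g_0$ with the index $0$. After a rotation, the center $\bar y$ of $W$ lies on the positive $e_n$ axis. Writing $y=(y',y_n)$, put
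$$\Xi(y):=\rho^{-1}\big(y'/y_n,\ g_0(y)-g_0(\bar y)\big).$$
The derivative $D\Xi(y)$ is invertible. It sends $y$ to a multiple of $e_n$, and $x_0(y)^\perp$ onto $e_n^\perp$. Hence
$$D\Xi(y)\big(v-2\langle x_0,v\rangle y\big)=J\,D\Xi(y)v.\tag{5.1}$$
Fix $\rho>0$ so small that $\Xi$ has a smooth local inverse $Y$ on $\overline\Omega$, with image in the ball of center $\bar y$ and half the radius of $W$. Note that $g_0\circ Y$ is affine.

The constants below depend only on the size and position of $W$, on the Lipschitz constants of $\nabla f_0$ and $\nabla f_0^*$, and on bounds over $Y(\overline\Omega)$. The latter are lower bounds for $r_0$ and $E_0$, and bounds in operator norm for the first two derivatives of $g_0$, $\Xi$ and $Y$. For $f_0=|x|^2/2$ and $W=U$ we may take $\rho=1/10$, and then
$$Y(w)=\frac{(\rho w',1)}{\sqrt{(1-2\rho w_n)(1+\rho^2|w'|^2)}},\qquad r_0=\frac1{|y|^2},\qquad E_0(v)=\frac{|v|^2}{|y|^4}.$$
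In that case all these bounds are independent of $n$.

For $y\in Y(\Omega)$ write $\zeta:=D\Xi(y)v$. Fix $\gamma,\varepsilon>0$ such that $E_0(v)\ge3\gamma|v|^2$ and $2\varepsilon|\zeta|^2\le\gamma|v|^2$ there. Let $\phi$ run through a sequence given by Proposition 4.3, with $\|\phi\|_{C^1}\to0$. Define
$$g:=g_0+\varepsilon\,\phi\circ\Xi\quad\text{on }Y(\Omega),\qquad g:=g_0\quad\text{elsewhere}.$$

Along the sequence, $r,x,z$ tend uniformly to $r_0,x_0,z_0$, while $\Phi:=D^2\phi(\Xi(y))$ stays bounded. Moreover $D^2g=D^2g_0+\varepsilon\,D\Xi^\top\Phi\,D\Xi+o(1)$. By (2.1), (5.1) and (4.1), far enough along the sequence we have $r>0$ and, on $Y(\Omega)$,
$$E(v)=E_0(v)+\varepsilon\langle\Phi\zeta,J\zeta\rangle+o(1)|v|^2\ge\gamma|v|^2+\frac\varepsilon\kappa|\Phi\zeta|^2.$$
So Proposition 2.3 gives $g=f^\wedge$ with $f\in\mathcal S$.

(a) The vectors $\dot x=(D^2g\,v-\dot rx)/r$ and $\dot z=\dot ry+rv$ have norm at most $K(|v|+|\Phi\zeta|)$. Thus $|\dot x|^2+|\dot z|^2\le K\kappa E(v)$. The maps $v\mapsto\dot x$ and $v\mapsto\dot z$ are onto, so (2.3) bounds $D^2f(x(y))$ and its inverse by $K\kappa$. For $y\notin Y(\Omega)$, this Hessian coincides with that of $f_0$. The points $x(y)$ cover $\mathbb R^n\setminus\{0\}$, and (a) follows.

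(b) We have $\nabla f(x)=z$ and $\nabla f^*(z)=x$, with the same relations for $f_0$. The pair $(x,z)$ tends uniformly to $(x_0,z_0)$ and equals it outside $Y(\Omega)$. Since $\nabla f_0$ and $\nabla f_0^*$ are Lipschitz, (b) follows.

(c) Let $g=g_1-g_2$ on $W$, where $g_1,g_2$ are convex with oscillations summing to $\Sigma$. On $Y(\Omega)$ their subgradients have norm at most $K\Sigma$. So $g_i\circ Y$ is a supremum of functions $\langle p,Y(\cdot)\rangle+\text{const}$ with $|p|\le K\Sigma$. Consequently $g_i\circ Y+K\Sigma|\cdot|^2$ is convex on $\Omega$. Since
$$\varepsilon\phi=g_1\circ Y-g_2\circ Y-g_0\circ Y$$
and the last term is affine, we get $\varepsilon\operatorname{dc}(\phi;\Omega)\le K\Sigma+2\rho$. Proposition 4.3 now gives (c). □

**THEOREM 5.2.** *There are absolute constants $c,K>0$ such that the following assertions hold for all $n\ge2$ and $\kappa\ge1$.*

*(a) If $f\in\mathcal N$ and either $f$ or $f^*$ is $\kappa$-smooth, then $\operatorname{dc}(f^\wedge;U)\le K\min(\kappa,\sqrt{n\kappa})$.*

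*(b) There is a smooth $f\in\mathcal N$, with both $f$ and $f^*$ $\kappa$-smooth, such that $\operatorname{dc}(f^\wedge;U)\ge c\min(\kappa,\sqrt{n\kappa})$.*

*Proof.* Assertion (a) is part of Proposition 3.2.

If $\kappa$ exceeds a suitable absolute constant, apply Proposition 5.1 to $f_0=|x|^2/2$ and $W=U$, with $\kappa/K$ in place of $\kappa$. By part (b) of that proposition, $f\in\mathcal N$ far enough along the sequence. The additive constant in part (c) is absorbed, because $\min(\kappa,\sqrt{n\kappa})\ge\sqrt\kappa$.

For the remaining values of $\kappa$ take $f=f_0$, for which $\operatorname{dc}(f_0^\wedge;U)\ge\operatorname{osc}_Uf_0^\wedge\ge1$. □

The hypotheses of (a) are invariant under rotations and under the scalings $f\mapsto t^{-2}f(t\,\cdot)$. So they make $f^\wedge$ locally d.c. on $\mathbb R^n\setminus\{0\}$. The next result shows that Lipschitz continuity is the threshold for this conclusion. It applies, for instance, to $\omega(t)=t\log(e/t)$.

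**THEOREM 5.3.** *Let $n\ge2$, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is $f\in\mathcal N$ such that $f$ and $f^*$ are of class $C^1$, both gradients have modulus of continuity $O(\omega)$, and $f^\wedge$ is not d.c. on any open ball.*

*Proof.* For a map $A:\mathbb R^n\to\mathbb R^n$ vanishing at $0$, put
$$\|A\|_\omega:=\sup_{a\ne0}\frac{|A(a)|}{|a|}+\sup_{0<|a-b|\le1}\frac{|A(a)-A(b)|}{\omega(|a-b|)}.$$
For fixed $\kappa$, the differences of gradients in Proposition 5.1(b) tend to $0$ in this norm. Indeed, their common Lipschitz constant makes the second quotient small when $|a-b|$ is small. Assertion (b) takes care of the other pairs and of the first quotient.

List the balls with rational center and radius whose closures avoid $0$ as $W_1,W_2,\dots$, each ball occurring infinitely often. Start with $f_0:=|x|^2/2$ and $\eta_0:=1/4$. Given $f_{j-1}$ and $\eta_{j-1}$, Proposition 5.1 with a large $\kappa$ provides $f_j\in\mathcal S$ such that
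$$\operatorname{dc}(f_j^\wedge;W_j)>j,\qquad\|\nabla f_j-\nabla f_{j-1}\|_\omega+\|\nabla f_j^*-\nabla f_{j-1}^*\|_\omega\le\eta_{j-1}.$$
We shall always take $\eta_j\le\eta_{j-1}/2$. Then $|\nabla f_j(x)-x|\le|x|/2$, so $f_j\in\mathcal N$.

If $|f-f_j|\le\eta|x|^2$ with $\eta<1/4$, then $(1-4\eta)f_j\le f\le(1+4\eta)f_j$, and so $|f^\wedge-f_j^\wedge|\le4\eta|f_j^\wedge|$. By Lemma 2.4 we can therefore choose $\eta_j>0$ so small that
$$|f-f_j|\le\eta_j|x|^2\quad\Longrightarrow\quad\operatorname{dc}(f^\wedge;W_j)>j.$$

The maps $\nabla f_j$ and $\nabla f_j^*$ converge in $\|\cdot\|_\omega$ to mutually inverse continuous maps. These are the gradients of some $f\in\mathcal N$ and of $f^*$. Since $\|\nabla f-\nabla f_j\|_\omega\le2\eta_j$, we have $|f-f_j|\le\eta_j|x|^2$. Hence $\operatorname{dc}(f^\wedge;W)=\infty$ for every listed ball $W$. If $f^\wedge$ were d.c. on some ball, its convex components would be bounded on a smaller listed ball, a contradiction. □

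## 6. Comparisons and consequences

Composing the dual objective with a strictly increasing function does not change the dual solutions. One might hope to restore the d.c. property in this way.

**COROLLARY 6.1.** *Let $f$ be given by Theorem 5.3, and let $\theta:(-\infty,0)\to\mathbb R$ be strictly increasing. Then $\theta\circ f^\wedge$ is not d.c. on any open ball of $\mathbb R^n\setminus\{0\}$.*

*Proof.* Suppose that it is d.c. on a ball $W$ with center $\bar y$. The function
$$t\mapsto-f^\wedge(\bar y/t)=\min\{f(x):\langle x,\bar y\rangle\ge t\}$$
is convex and positive on $(0,\infty)$, and it tends to $0$ at $0$. So it is strictly increasing and has a concave inverse $\tau$. For $s$ near $f^\wedge(\bar y)$ we have $\theta(s)=(\theta\circ f^\wedge)(\bar y/\tau(-s))$. By Hartman's theorem, $\theta$ is d.c. there.

The right derivative of $\theta$ is thus right-continuous and locally of bounded variation. It is positive somewhere, so it lies between two positive constants on some open interval $I\subset f^\wedge(W)$. On $\theta(I)$, the inverse $\theta^{-1}$ is Lipschitz and its right derivative is locally of bounded variation. So it is locally d.c. By Hartman's theorem again, $f^\wedge=\theta^{-1}\circ(\theta\circ f^\wedge)$ is d.c. near some point of $W$, a contradiction. □

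**EXAMPLE 6.2.** Rubinov and Simsek [12] use the conjugate $\sup\{1/f(x):\langle x,y\rangle>1\}$. For $f\in\mathcal N$ it equals $-1/f^\wedge$, while the second conjugate $f^o$ of [10] equals $f^\wedge$ ([10], Lemma 2.5). So both are nowhere d.c. for the function of Theorem 5.3.

**EXAMPLE 6.3.** In an infinite-dimensional Hilbert space, the order in Theorem 5.2 becomes $\kappa$. For the lower bound, take the function of Theorem 5.2(b) on a subspace of dimension $n\ge\max(2,\kappa)$ containing the center of $U$, and add $|\cdot|^2/2$ on the orthogonal complement.

For the upper bound, let $Z$ be any finite-dimensional subspace containing that center. The restriction of $f^\wedge$ to $Z$ is the quasi-conjugate of $f_Z(x):=\inf f(x+Z^\perp)$. Since $f_Z^*=f^*|_Z$, the function $f_Z$ satisfies the same hypotheses as $f$. By Proposition 3.2, one of the functions $K\kappa|\cdot|^2\pm f^\wedge$ is therefore convex on $U$.

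None of these results prevents one from rewriting the duals as d.c. programs in more variables, as (1.1) does for the objective of $(\mathcal M^\wedge)$. They show that the d.c. structure of the objective can be lost when the dual is kept in the variable $y$ alone.
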